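\documentclass[preprint,amsmath,amssymb]{revtex4}

\begin{document}

\title{A short proof of the invariant ring theorem for a map-based neuron model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Courbage, Nekorkin and Vdovin gave inequalities under which their
discontinuous neuron map has a ring-like invariant region, where
trajectories rotate around the fixed point and approach an attractor.
We give a short proof of this theorem under weaker inequalities.
Invariance follows by writing the map, and the inverse of its middle
branch, as weighted averages. Chaos in the ring was originally inferred
from numerical data. Under one additional inequality, which holds when
the recovery variable is slow enough, we prove that almost every
trajectory in the ring has a positive Lyapunov exponent.
\end{abstract}

\maketitle

{\bf A bursting neuron alternates between silence and groups of spikes.
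In a two-dimensional model, such activity is sustained if trajectories
can neither run away nor come to rest, that is, if they are confined to
a ring around the equilibrium. A ring is usually found by drawing its
boundary and following the image of each side, which is laborious for a
discontinuous map. For the Courbage--Nekorkin--Vdovin map, in an explicit
range of parameters, this work can be replaced by the remark that an
average of numbers from an interval stays in that interval. Used forward
in time, the remark gives the outer boundary. Used backward in time, it
gives the inner one.}

\section{\label{sec:intro}Introduction}

Maps with one fast and one slow variable are economical models of spiking
and bursting \cite{Rulkov}. Courbage, Nekorkin and Vdovin \cite{CNV}
obtained such a map by adding a jump to a discrete FitzHugh--Nagumo
system. Their main theorem (Sec.~V of \cite{CNV}) gives conditions for
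the existence of a ring-like invariant region, in which trajectories
rotate around the fixed point and form an attractor. The argument uses
two polygons with fourteen sides in all. It examines the direction of
motion on the sides, and then the images of the sides and of the
discontinuity line. The outcome is reported as a list of inequalities.
That the attractor is chaotic is concluded there from a numerical
estimate of its fractal dimension.

Bart{\l}omiejczyk, Llovera Trujillo and Signerska-Rynkowska \cite{BLS}
later studied spike patterns of the model by means of one-dimensional
Lorenz maps. We know of no other proof of the two-dimensional theorem.
For coupled Rulkov maps, Disca \cite{Disca}, with an argument credited to
Ortega, obtains an absorbing set by viewing the map as a bounded
perturbation of a linear contraction. The same structure lies behind our
outer boundary, although by itself it gives neither the hole nor the
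location of the ring. Checking the invariance of a polyhedron through
nonnegative combinations of its defining inequalities is standard in
control theory \cite{Blanchini}. The use of a trapping region and
invariant cones to prove chaos in piecewise linear maps goes back to
Misiurewicz \cite{Mis}. Glendinning and Simpson \cite{GS} apply it to
return maps, as we shall.

Our aim is to prove the theorem of \cite{CNV}, in its whole parameter
range, without computing the image of any boundary. The inner boundary of
the ring can be taken to be the hexagon of \cite{CNV}. The outer boundary
is replaced by a parallelogram with one corner cut off. The proof treats
every point of the ring directly, including points of the discontinuity
line, and it relies on no outside result.

Section~\ref{sec:model} introduces the map and the hypotheses.
Section~\ref{sec:ring} contains the theorem and its complete proof.
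Section~\ref{sec:chaos} is a supplement on what \cite{CNV} observed
numerically. There we show that spikes alternate with silence and, under
one more inequality, that the motion is chaotic. The Appendix checks that
the hypotheses of \cite{CNV} imply ours.

\section{\label{sec:model}The map and its parameter region}

The model is the map $f:(x,y)\mapsto(\bar x,\bar y)$ given by
\begin{equation}\label{map}
 \bar x=x+F(x)-y-\beta H(x-d),\qquad \bar y=y+\varepsilon(x-J).
\end{equation}
Here $x$ is the membrane potential, $y$ is the recovery variable,
$H(t)=1$ for $t\ge0$, $H(t)=0$ for $t<0$, and
\[
 F(x)=\begin{cases}
 -m_0x, & x\le J_{min},\\
 m_1(x-a), & J_{min}\le x\le J_{max},\\
 -m_0(x-1), & x\ge J_{max},
 \end{cases}
\]
with $J_{min}=am_1/(m_0+m_1)$ and $J_{max}=(m_0+am_1)/(m_0+m_1)$.
Throughout the paper we assume
\begin{subequations}\label{hyp}
\begin{gather}
 J_{min}<J<d<J_{max},\qquad m_0<1,\qquad
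 0<2\sqrt\varepsilon\le\min\{m_0,m_1\},\label{hypa}\\
 d+F(d)+m_0J\le J_{max},\label{hypb}\\
 F(J_{max})+m_0J<\beta<(1+m_1+\varepsilon)(d-J).\label{hypc}
\end{gather}
\end{subequations}

Let us move the fixed point $O=(J,F(J))$ to the origin by setting
$u=x-J$, $v=y-F(J)$, and write
\begin{gather*}
 \ell=J-J_{min},\qquad \delta=d-J,\qquad R=J_{max}-J,\qquad
 s=\sqrt\varepsilon,\\
 q=1+m_1,\qquad \Delta=q+\varepsilon,\qquad
 c=(m_0+m_1)\ell,\qquad K=(m_0+m_1)R.
\end{gather*}
Since $c=F(J)+m_0J$, conditions (\ref{hypb}) and (\ref{hypc}) become
\begin{equation}\label{hyp2}
 q\delta+c\le R,\qquad m_1R+c<\beta<\Delta\delta.
\end{equation}
In the half-plane $u\le R$ the map is
\begin{equation}\label{uv}
 \bar u=u+G(u)-v,\quad \bar v=v+\varepsilon u,\qquad
 G(u)=\begin{cases}
 -m_0u-c, & u\le-\ell,\\
 m_1u-\beta H(u-\delta), & u\ge-\ell.
 \end{cases}
\end{equation}
The function $u+G(u)$ increases on each side of $u=\delta$. The sum
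$\bar u+\bar v=\Phi(u):=(1+\varepsilon)u+G(u)$ depends on $u$ only, and
\begin{equation}\label{Phi}
 \Phi(u)\ \begin{cases}
 \le-\Delta\ell, & u\le-\ell,\\
 =\Delta u, & -\ell<u<\delta,\\
 \ge\Delta\delta-\beta>0, & \delta\le u\le R.
 \end{cases}
\end{equation}
In particular, $\Phi(u)$ has the sign of $u$. Finally, put
$k_\pm=m_0/2\pm\sqrt{m_0^2/4-\varepsilon}$, so that
\[
 k_++k_-=m_0,\qquad k_+k_-=\varepsilon,\qquad 0<k_\pm<m_0<1.
\]
The number $-k_+$ is the slope of the line of slow motions found in
\cite{CNV}.

\section{\label{sec:ring}Invariant region, rotation and attractor}

Fix any $r$ with $0<r\le m_1(\Delta\delta-\beta)/q$. Put
$I=(-m_1\ell,\,r)$ and $w=v+k_+u$, and define
\begin{align*}
 P&=\{(u,v):\ v,\ w\in[-c,K],\ \ u\le R\},\\
 U&=\{(u,v):\ m_1u,\ v,\ v-su\in I\},\qquad S=P\setminus U.
\end{align*}

\noindent{\bf Theorem 1.} {\it Under conditions (\ref{hyp}) the following
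hold.
\begin{enumerate}
\item[(i)] $S$ is a compact ring around $O$, bounded by two convex
polygons. It lies in the region $x\le J_{max}$, $y>F(J_{max})-\beta$, and
$f(S)\subset S$.
\item[(ii)] Every trajectory in $S$ rotates around $O$. It visits the
half-planes $x>J$ and $x\le J$ alternately, for at most $L$ steps at a
time, where $L$ does not depend on the trajectory. It enters the first
half-plane below $O$ and the second above $O$.
\item[(iii)] $S$ contains the attractor
$A=\bigcap_{n\ge0}\overline{f^n(S)}$. This set is nonempty and compact,
each of its neighborhoods contains $f^n(S)$ for all large $n$, and
$f(A\setminus\{x=d\})\subset A$.
\end{enumerate}}

\subsection{The outer boundary}

Let $(u,v)\in P$. From (\ref{uv}) we get two weighted averages,
\begin{equation}\label{forward}
 \bar v=(1-k_-)v+k_-w,\qquad
 \bar w=(1-k_+)w+k_+\,[m_0u+G(u)].
\end{equation}
The first gives $\bar v\in[-c,K]$. The bracket in the second is at most
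$K$, and it is at least $-c$ when $u<\delta$. Hence $\bar w\le K$, and
$\bar w\ge-c$ when $u<\delta$. When $u\ge\delta$ we have instead
$\bar w=(1-k_+)\bar v+k_+\Phi(u)\ge-c$. Lastly, by monotonicity and
(\ref{hyp2}),
\[
 \bar u\le u+G(u)+c\le\max\{q\delta,\ qR-\beta\}+c\le R.
\]
Thus $f(P)\subset P$.

\subsection{The inner boundary}

Let $(u,v)\in P$ and suppose that $(\bar u,\bar v)\in U$. Then
$-q\ell<\bar u+\bar v<qr/m_1\le\Delta\delta-\beta$, so (\ref{Phi}) forces
$-\ell<u<\delta$. There the map is linear, $\bar u=qu-v$,
$\bar v=v+s^2u$, and inverting it gives
\begin{equation}\label{backward}
\begin{aligned}
 \Delta\cdot m_1u&=(m_1\bar u)+m_1\bar v,\\
 \Delta\cdot v&=(q-s)\bar v+s(\bar v-s\bar u),\\
 \Delta\cdot(v-su)&=(m_1-2s)\bar v+(1+s)(\bar v-s\bar u).
\end{aligned}
\end{equation}
Each right-hand side combines the numbers
$m_1\bar u,\ \bar v,\ \bar v-s\bar u\in I$ with nonnegative weights of
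sum at most $q<\Delta$. As $0\in I$, it follows that $(u,v)\in U$.
So no point of $S$ is mapped into $U$, and $f(S)\subset S$.

To see that $S$ is a ring, note that $\beta>m_1R>\varepsilon\delta$,
whence $r<m_1\delta$. On the closure of $U$ we therefore have
$-\ell\le u<\delta$ and $-m_1\ell\le v<m_1\delta$. Since $k_+<m_0$, this
gives $v,w\in(-c,K)$, so the closure of $U$ lies in the interior of $P$.
Clearly $O\in U$. On $P$ we have $y\ge-m_0J>F(J_{max})-\beta$. This
proves (i).

\subsection{Rotation and the attractor}

If $u$ and $\bar u$ are both close to zero, then so is
$v=u+G(u)-\bar u$, and the point lies in $U$. Hence
$|u|+|\bar u|\ge\theta$ on $S$ for some $\theta>0$. While a trajectory
stays in one of the half-planes $u>0$, $u\le0$, the variable $v$ is thus
monotone and moves by at least $\varepsilon\theta$ every two steps. As
$v\in[-c,K]$, the length of the stay is bounded by a constant $L$. From
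$\bar v=\Phi(u)-\bar u$ we get
\begin{equation}\label{cross}
 u\le0<\bar u\ \Rightarrow\ \bar v<0,\qquad
 \bar u\le0<u\ \Rightarrow\ \bar v>0.
\end{equation}
This proves (ii). Statement (iii) holds because the sets
$\overline{f^n(S)}\subset S$ are nonempty, compact and nested, and $f$ is
continuous off the line $x=d$. The proof of Theorem~1 is complete.

\section{\label{sec:chaos}Spiking-bursting oscillations and chaos}

We now go beyond what is proved in \cite{CNV}. Put
$\kappa=m_1/2+\sqrt{m_1^2/4-\varepsilon}$ and consider the additional
condition
\begin{equation}\label{extra}
 (1-k_-)(k_++2\kappa)>m_0+m_1.
\end{equation}
It holds whenever $3\sqrt\varepsilon\le\min\{m_0,m_1\}$. Indeed, in that
case $k_-\le0.4s$, $m_1-\kappa\le0.4s$, $\kappa\ge2.6s$ and $s<1/3$, so
the difference of the two sides is
\[
 \kappa(1-2k_-)-k_--(m_1-\kappa)-\varepsilon\ge s(1.8-3.08s)>0.
\]

\noindent{\bf Theorem 2.} {\it Assume (\ref{hyp}) and consider a
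trajectory starting at $z\in S$.
\begin{enumerate}
\item[(i)] Apart from the initial visit, each visit to $x>J$ reaches the
spike threshold, $x\ge d$, and each visit to $x\le J$ reaches the silent
zone $x\le J_{min}$.
\item[(ii)] If (\ref{extra}) also holds and the trajectory avoids the
lines $x=J_{min},\,d,\,J_{max}$, then
\[
 \liminf_{n\to\infty}\frac1n\ln\|Df^n(z)\|\ge\frac{\ln\rho}{3L}>0,
 \qquad
 \rho=\kappa\left[\frac{m_0+m_1}{1-k_-}-k_+-\kappa\right]^{-1}.
\]
\end{enumerate}}

The bracket is positive because $k_+<m_0$ and $\kappa<m_1$, and
(\ref{extra}) says exactly that $\rho>1$. The Jacobian matrices of $f$
for $u<-\ell$ and for $-\ell<u<R$, $u\ne\delta$, are
\[
 T_0=\begin{pmatrix}1-m_0&-1\\ \varepsilon&1\end{pmatrix},\qquad
 T_1=\begin{pmatrix}q&-1\\ \varepsilon&1\end{pmatrix}.
\]
Both are invertible, so the initial points excluded in (ii) lie on
countably many lines. Below, $e_1,e_2$ is the standard basis, $Q_1,Q_2$
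are the closed first and second quadrants, and $z_n=(u_n,v_n)$ is the
trajectory with its initial visit discarded. We also write $Y_n=v_n+c$
and $p_n=(u_n,Y_n)$.

\subsection{Alternation of silent and active phases}

The cone $C=\{u\ge0,\ v\le su\}$ is invariant under $T_1$, since on it
\[
 qu-v\ge(1+s)u,\qquad v+\varepsilon u\le s(1+s)u.
\]
By (\ref{cross}), a visit to $u>0$ starts in $C$ and a visit to $u\le0$
starts in $-C$. As long as $-\ell<u<\delta$, the map acts as $T_1$, so the
point stays in its cone and the visit continues. Every visit is finite,
and (i) follows.

If $u_n<u_{n+1}\le0$, then
\begin{equation}\label{rise}
 u_{n+2}-u_{n+1}=[u_{n+1}+G(u_{n+1})]-[u_n+G(u_n)]-\varepsilon u_n>0.
\end{equation}
So once $u$ rises during a visit to $u\le0$, it keeps rising. Each such
visit therefore contains exactly one maximal block of times with
$u\le-\ell$, which we call a {\it silent phase}. The times between two
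consecutive silent phases form an {\it active phase}, which contains a
whole visit to $u>0$.

\subsection{A silent phase}

Number the times of a silent phase $0,\dots,M-1$. Then $p_n=T_0^np_0$ for
$0\le n\le M$. Let us show that
\begin{equation}\label{silent}
 u_M\le-(1-k_-)\ell,\qquad Y_M\ge k_+|u_M|,\qquad T_0^MQ_1\subset Q_2.
\end{equation}
The form $W(\xi,\eta)=\eta+k_+\xi$ satisfies $W\circ T_0=(1-k_+)W$. Hence
the cone $C_0=\{\xi\le0,\ W\ge0\}\subset Q_2$ is invariant under $T_0$.
Since $u_0+v_0=\Phi(u_{-1})>-\Delta\ell$ and $u_0\le-\ell$,
\[
 W(p_0)=(u_0+v_0)+c-(1-k_+)u_0>(k_--\varepsilon)\ell>0.
\]
Thus $p_0,\dots,p_M\in C_0$. This gives the second claim in
(\ref{silent}). It also gives the first, because
$u_M=(1-m_0)u_{M-1}-Y_{M-1}\le(1-k_-)u_{M-1}$.

For the third claim we need a lower bound on $Y_0$. If $u_{-1}>0$, then
$v_0>0$. Otherwise $z_{-1}\in-C$, and
$v_0\ge(s+s^2)u_{-1}>-(s+s^2)\ell$. As $m_1\ge2s$, in both cases
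\begin{equation}\label{Y0}
 Y_0\ge(m_0+s-s^2)\ell.
\end{equation}
Let $(\sigma_n,-\tau_n)$ be the first row of $T_0^n$, so that
\[
 \sigma_0=1,\quad\tau_0=0,\qquad
 \sigma_{n+1}=(1-m_0)\sigma_n-\varepsilon\tau_n,\quad
 \tau_{n+1}=\tau_n+\sigma_n.
\]
Suppose that $\sigma_0,\dots,\sigma_M$ are all positive, and put
$t_n=\sigma_n+s\tau_n>0$. For $n<M$ we have $t_{n+1}\le(1-s)t_n$ and
$\tau_{n+1}=(1-s)\tau_n+t_n$. So the ratio $\tau_n/t_n$ gains at least
$1/(1-s)$ at each step. It stays below $1/s$, and hence
$\varepsilon M<s-s^2$. The recurrence now gives
\[
 \sigma_M+m_0\tau_M=1-\varepsilon\sum_{n<M}\tau_n\ge1-(s-s^2)\tau_M.
\]
With (\ref{Y0}) this yields $-u_M=\sigma_M|u_0|+\tau_MY_0\ge\ell$,
although time $M$ is not silent. Therefore $\sigma_n\le0$ for some
$n\le M$. Since $W(T_0^ne_1)>0$, this means $T_0^ne_1\in C_0$. Also
$e_2\in C_0$, and the third claim follows.

\subsection{An active phase}

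Now number the times of an active phase $0,\dots,N-1$. Let us show that
\begin{equation}\label{active}
 -T_1^NQ_2\subset Q_1,\qquad -T_1^Np_0\in\rho\,p_N+Q_1.
\end{equation}
By (\ref{silent}), $u_0\le-(1-k_-)\ell$ and $Y_0\ge k_+|u_0|$. The vector
$e=(1,\kappa)$ is an eigenvector of $T_1$ with eigenvalue $q-\kappa>1$.
Put $h=\kappa|u_0|$ and $\alpha=\kappa u_0-v_0=c-Y_0-h$. Then
\[
 z_0=-|u_0|e-\alpha e_2,\qquad -p_0=|u_0|e-(h+Y_0)e_2.
\]
By (\ref{rise}), $\alpha>m_1u_0-v_0=u_1-u_0>0$. The bounds on $u_0$ and
$Y_0$ give $h\ge\rho\alpha$.

The vectors $e_1$ and $-e_2$ lie in $C$, so their iterates under $T_1$
have nonnegative first components and nondecreasing second components. In
particular $T_1^ne_1\in Q_1$. Let $b_n$ be the second component of
$T_1^n(-e_2)$. During the phase,
$z_{n+1}=T_1z_n-\beta H(u_n-\delta)e_1$. Hence $T_1^nz_0-z_n\in Q_1$, and
\begin{equation}\label{vn}
 v_n\le\alpha b_n-h,\qquad 0\le n\le N.
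\end{equation}
By (\ref{cross}), $v_n>0$ for some $n\le N$, so
$b_N\ge b_n>h/\alpha\ge\rho$. Thus $T_1^N(-e_2)\in Q_1$, which proves the
first claim in (\ref{active}).

The first component of $-T_1^Np_0$ is nonnegative, while $u_N<0$. Its
second component is at least
\[
 h(1+b_N)+Y_0b_N\ge\rho\,[\alpha(1+b_N)+Y_0]
 =\rho\,(\alpha b_N-h+c)\ge\rho Y_N,
\]
where the last step uses (\ref{vn}). This proves the second claim.

\subsection{Expansion over a cycle}

A cycle consists of an active phase and the next silent phase. It meets
three visits, so it lasts at most $3L$ steps. By (\ref{silent}) and
(\ref{active}), for every $\lambda\ge0$,
\[
 -T_0^MT_1^N(\lambda p_0+Q_2)\subset\rho\lambda\,p_{N+M}+Q_2.
\]
If $j$ consecutive cycles take $n$ steps, induction gives
$(-1)^jDf^n(z_0)p_0\in\rho^jp_n+Q_2$. By (\ref{silent}), the first
component of this vector is at most $-\rho^j(1-k_-)\ell$. Here
$n\le3Lj$. The initial segment of the trajectory and an unfinished cycle
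change the norm of the derivative only by a bounded factor, since $T_0$
and $T_1$ are invertible. This proves (ii) and completes the proof of
Theorem~2.

\section{\label{sec:concl}Conclusion}

The invariant ring of the Courbage--Nekorkin--Vdovin map comes from the
averaging identities (\ref{forward}) and (\ref{backward}), together with
the fact that $\bar x+\bar y$ depends on $x$ alone. The results and their
hypotheses are collected in the table.

\begin{center}
\begin{tabular}{|l|l|}
\hline
{\bf Parameters} & {\bf What is proved}\\
\hline
Conditions (\ref{hyp}), implied by those of \cite{CNV}
 & Invariant ring, rotation, attractor\\
\hline
Conditions (\ref{hyp})
 & Spikes alternate with silence\\
\hline
Conditions (\ref{hyp}) and (\ref{extra})
 & Positive Lyapunov exponent a.e.\ in $S$\\
\hline
\end{tabular}
\end{center}

We do not prove chaos when (\ref{extra}) fails, which can happen only for
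$2\sqrt\varepsilon\le\min\{m_0,m_1\}<3\sqrt\varepsilon$. We also make no
claim about transitivity of the attractor or about its fractal dimension,
whose values in \cite{CNV} remain numerical.

\appendix
\section*{Appendix. Comparison with the original inequalities}

Numbers of formulas and figures refer to the arXiv version of \cite{CNV}.
Conditions (6) and (26) of that paper contain (\ref{hypa}). Three further
inequalities of (26) read, in our notation,
\begin{gather*}
 d+F(d)+m_0J+\left[\frac{s(\ell+\delta)}{m_0}+k_1\delta\right]<J_{max},\\
 F(J_{max})+m_0J+\left[\frac{s\ell}{m_0}+k_1\delta\right]<\beta,\qquad
 \beta+\left[\frac{qs\ell}{m_1}\right]<\Delta\delta.
\end{gather*}
The constant $k_1$ may be read as the slope $p$ from the Appendix of
\cite{CNV}, or as the slope $k_1=\kappa$ from its Sec.~VI. It is positive
in either case. Deleting the three positive brackets gives (\ref{hypb})
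and (\ref{hypc}). The other inequalities of (26), and the condition
$(\beta,d)\in B^+$, are not needed.

The last inequality above also shows that $r=s\ell$ is an admissible
choice in Sec.~\ref{sec:ring}. With it, the boundary of $U$ is exactly the
hexagon $\gamma$ of \cite{CNV}. The boundary of $P$ is different from the
outer polygon $\Gamma$ of \cite{CNV}, whose printed formulas need some
change in any case. For instance, the values $m_0=m_1=\beta=0.02$,
$a=0.2$, $d=0.12$, $J=0.1001$, $\sqrt\varepsilon=0.009$ satisfy the
hypotheses of \cite{CNV}, but the side
$\Gamma_8=\{x=J_{max},\ y_1\le y\le y_2\}$ is then empty, since
$y_1>-0.003$ and $y_2<-0.01$.

Conditions (\ref{hyp}) are strictly weaker than the original ones. The
attractor in Fig.~8 of \cite{CNV} is computed for $m_0=0.5$, $m_1=0.65$,
$a=0.2$, $d=0.34$, $\beta=0.31$, $J=0.15$, $\varepsilon=0.004$. These
values narrowly violate (26), because $\Delta\delta-\beta=0.00426$ while
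$qs\ell/m_1>0.0059$. On the other hand, (\ref{hypa}) holds, (\ref{hypb})
reads $0.506\le0.547\ldots$, and (\ref{hypc}) reads
$0.301\ldots<0.31<0.31426$. Moreover $3\sqrt\varepsilon<0.19<m_0<m_1$.
Both Theorems~1 and~2 therefore apply to this example.

\begin{thebibliography}{9}
\bibitem{Rulkov} \textit{N.F. Rulkov,} Modeling of spiking-bursting neural
behavior using two-dimensional map. Phys. Rev. E 65, 041922 (2002).
\bibitem{CNV} \textit{M. Courbage, V.I. Nekorkin, L.V. Vdovin,} Chaotic
oscillations in a map-based model of neural activity. Chaos 17, 043109
(2007); arXiv:0712.2097.
\bibitem{BLS} \textit{P. Bart{\l}omiejczyk, F. Llovera Trujillo,
J. Signerska-Rynkowska,} Spike patterns and chaos in a map-based neuron
model. Int. J. Appl. Math. Comput. Sci. 33, 395--408 (2023).
\bibitem{Disca} \textit{S. Disca,} On a cross-coupling of Rulkov neural
maps. arXiv:2607.22318 (2026).
\bibitem{Blanchini} \textit{F. Blanchini,} Set invariance in control.
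Automatica 35, 1747--1767 (1999).
\bibitem{Mis} \textit{M. Misiurewicz,} Strange attractors for the Lozi
mappings. Ann. New York Acad. Sci. 357, 348--358 (1980).
\bibitem{GS} \textit{P.A. Glendinning, D.J.W. Simpson,} Chaos in the
border-collision normal form: A computer-assisted proof using induced maps
and invariant expanding cones. arXiv:2108.05999 (2021).
\end{thebibliography}

\end{document}
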